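# Normal Approximation in Network Formation Models with Large Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a central limit theorem for moments of a pairwise stable network on $n$ homophilous agents. The scale $\kappa_n$ of degrees may be anything from a large constant to $o(n/\log^d n)$, where $d$ is the dimension of the space of positions. Leung and Moon require bounded expected degrees and, on average, fewer than one strategically sensitive link per node. We require instead that a bound on the expected number of best responses reversed by changing one link be below one, which allows a fixed fraction of links to be sensitive. We assume additive shocks, externalities from adjacent links, Lipschitz local statistics, and a nondegenerate variance. The theorem then holds for extremal equilibria under complementarities, for the potential maximizer in potential games with interactions of either sign, and for every equilibrium selection when $\kappa_n/\sqrt n\to\infty$. In the last case neither the rate $\sqrt n$ nor the constant one can be improved.

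## 1 Introduction

Whether two agents link often depends on the other links they have. Such externalities matter for policy, and they are usually measured from moments of one large network. Inference then needs a distributional approximation that accounts for dependence between links.

Leung and Moon (2019), henceforth LM, provide a central limit theorem (CLT) for this purpose. They call a potential link *non-robust* if the rest of the network could change the sign of its surplus. Their subcriticality condition implies that a node has fewer than one non-robust link in expectation. If degrees are about $\kappa$, strategic considerations can therefore decide only a fraction of order $1/\kappa$ of the links. LM also keep $\kappa$ fixed and assume that equilibrium selection is decentralized.

We establish a CLT in which the admissible strength of interactions does not shrink with $\kappa$. The degree scale may be a sufficiently large constant, as in LM's asymptotics, or may grow almost linearly in $n$. The non-robust links may form a giant component. Our main condition, $\rho<1$, limits the effect of changing *one* link rather than the effect of changing the entire network. We maintain additive shocks, externalities from adjacent links, a Lipschitz condition on the statistics, and LM's assumption of a nondegenerate variance.

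The result covers three kinds of selection. The first is the least or greatest equilibrium under complementarities. The second is the potential maximizer in a potential game. The third is arbitrary selection when $\kappa_n/\sqrt n\to\infty$. An example shows that the third statement fails if $\kappa_n=O(\sqrt n)$, and also if the bound on $\rho$ is raised above one.

There are two technical contributions. One is an abstract CLT that only asks the effect of adding a node to be confined to a vanishing fraction of the space. It implies the normal approximation in LM's Theorem 1, and hence in their Corollary 1. The other is a set of linear inequalities for the probability that removing nodes changes a link. These take the place of branching processes. Our primitive conditions and LM's are not nested: theirs remain preferable when degrees are small or a single link can move payoffs substantially.

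Among related papers, Leung (2019) proves a law of large numbers in LM's setting. Menzel (2021) obtains a CLT without limiting the strength of interactions, in a different model with stochastically bounded degrees, finitely many types, and selection independent of payoffs. Gao and Li (2026) construct finite-sample confidence sets that are valid for any density and selection, but do not derive the limit distribution of network moments.

Several of our tools are borrowed. The condition $\rho<1$ is modeled on Dobrushin (1968). Recursions that fix one variable at a time were used by Weitz (2006) and, for optimization with random rewards, by Gamarnik, Goldberg and Weber (2014), whose argument is the closest to our treatment of potential games. Kempe, Kleinberg and Tardos (2003) use uniformly distributed thresholds to make influence linear. Our bounds on the equilibrium set come from iterated dominance, as in Milgrom and Roberts (1990). We handle unusually crowded regions by a multiscale induction in the style of von Dreifus and Klein (1989).

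Section 2 sets up the model, §3 gives the abstract CLT, and §4 gives the results for network formation. Section 5 concludes. All proofs are in the appendix.

We identify a network with its set of links. Two distinct pairs of nodes are *adjacent* if they share a node. The *$K$-neighborhood* of a node is the set of nodes within path distance $K$ of it. We write $\|\cdot\|_p$ for the $L^p$ norm. Events hold *with overwhelming probability* (w.o.p.) if their complements have probability $O(n^{-a})$ for every $a$. Positive constants $c,C$ do not depend on $n$ or $\kappa_n$ and may change from line to line.

## 2 Model

The nodes $\mathcal N_n=\{1,\dots,n\}$ have i.i.d. types $T_i=(X_i,Z_i)$. The position $X_i\in\mathbb R^d$ has a density $f\le\bar f<\infty$ with bounded support. Pairs receive i.i.d. shocks $\zeta_{ij}=\zeta_{ji}$, independent of types. For a sequence $\kappa_n\ge1$ and a norm on $\mathbb R^d$, put
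$$r_n=(\kappa_n/n)^{1/d},\qquad \delta_{ij}=r_n^{-1}\|X_i-X_j\|.$$

A symmetric function of $(T_i,T_j)$ determines whether the pair $ij$ is *feasible*, and networks contain only feasible pairs. A network $A$ on $H\subseteq\mathcal N_n$ is *pairwise stable* if, for every feasible pair in $H$,
$$A_{ij}=\mathbf 1\{v_{ij}(A)+\zeta_{ij}>0\}.\tag{1}$$
We assume that $-\zeta_{ij}$ has a density $\phi$. Payoffs, feasibility and statistics are measurable, may depend on $n$, and do not depend on node labels.

**Example 1.** Let $d=2$ with the Euclidean norm, let all pairs be feasible, and let shocks be standard normal. For $\theta_2\ge0$ and $\theta_3>0$, set
$$v_{ij}(A)=\theta_1+\theta_2\min\Big\{\kappa_n^{-1}\sum_kA_{ik}A_{jk},\,1\Big\}-\theta_3\delta_{ij}^2 .$$
This is LM's leading example, with their common-neighbor indicator replaced by a scaled count.

**Example 2.** Let $ij$ be feasible when $\delta_{ij}\le1$, and let $\phi$ be bounded. In the spirit of Sheng (2020), set
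$$v_{ij}(A)=g(\delta_{ij},Z_i,Z_j)+\frac{\beta_1}{\kappa_n}\sum_{k\ne i,j}(A_{ik}+A_{jk})+\frac{\beta_2}{\kappa_n}\sum_kA_{ik}A_{jk}.$$
Here $g$ is symmetric in $(Z_i,Z_j)$, and $\beta_1,\beta_2$ may have either sign.

### 2.1 Strategic Interactions

**Assumption 1 (Local Externalities).** The payoff $v_{ij}(A)=v_{ji}(A)$ depends only on $T_i$, $T_j$, the links of $A$ adjacent to $ij$, and the types of their endpoints.

The game has *complementarities* if each $v_{ij}$ is nondecreasing in $A$. There are then a least and a greatest stable network, which best-response dynamics reach from the empty and the full network.

The game is a *potential game* if some function $Q$ satisfies $Q(A\cup e)-Q(A\setminus e)=v_e(A)$ for all $A$ and feasible $e$. The *potential maximizer* $A^*$ maximizes $Q(A)+\sum_{e\in A}\zeta_e$. It is almost surely unique and stable. Example 2 is a potential game, with $Q$ a weighted count of links, two-stars and triangles.

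### 2.2 Homophily and Density

Let $I_{ij}$ be a closed interval, determined by $(T_i,T_j)$ and possibly unbounded, that contains all possible values of $v_{ij}$. Define
$$M_{ij}=\mathbf 1\{ij\text{ is feasible and }\zeta_{ij}+\sup I_{ij}>0\}.$$
Every stable network is contained in $M$.

**Assumption 2 (Homophily).** For some $C_0,c_0>0$, we have $\mathbf P(M_{ij}=1\mid T_i,T_j)\le C_0e^{-c_0\delta_{ij}}$. Moreover $r_n\log n\to0$.

The second part says that $\kappa_n=o(n/\log^dn)$. Expected degrees are $O(\kappa_n)$, and in Example 1 they are of exactly this order. Both examples satisfy the first part.

### 2.3 Network Moments

We study sums of vector-valued node statistics $\psi_i$.

**Assumption 3 (Node Statistics).** For some $K$, the statistic $\psi_i$ depends only on the types, shocks and links within the $K$-neighborhood of $i$. There are $C,\nu>0$ with the following property. If all degrees in a network are at most $D\kappa_n$, where $D\ge1$, then $\|\psi_i\|\le CD^\nu$, and deleting one link changes $\sum_i\psi_i$ by at most $CD^\nu/\kappa_n$.

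**Example 3 (Subnetwork Counts).** Fix a connected network on $m\ge2$ nodes. Let $\psi_i$ be $\kappa_n^{-(m-1)}$ times the number of its copies, induced or not, that contain $i$. A node lies in at most $C(D\kappa_n)^{m-1}$ connected sets of $m$ nodes, and a link lies in at most $C(D\kappa_n)^{m-2}$. Hence Assumption 3 holds.

## 3 Stabilization

This section uses only the independence assumptions of §2 and the bound on $f$. Suppose a rule assigns a network to each $H\subseteq\mathcal N_n$ using the types and shocks in $H$, without regard to labels. Let $\psi_i(H)$ be the statistic of node $i$ in that network. Define
$$F(H)=\sum_{i\in H}\psi_i(H),\qquad F=F(\mathcal N_n),\qquad \Sigma_n=n^{-1}\operatorname{Var}(F),$$
where $F$ is assumed square integrable. The *add-one cost* of node $j$ is $\Xi_j=F(\mathcal N_n)-F(\mathcal N_n\setminus j)$.

### 3.1 Abstract CLT

Call $Y_1$ *$t$-local* if it is a function of the types and shocks in $\{i:\|X_i-X_1\|\le t\}$ that does not depend on the labels of nodes other than 1.

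**Assumption 4 (Coarse Stabilization).** There are $t_n>0$, $b_n\ge1$ and $t_n$-local vectors $Y_1$ with $\|Y_1\|\le b_n$ such that
$$b_n^4\,(t_n^d+n^{-1})\to0\qquad\text{and}\qquad \mathbf E\|\Xi_1-Y_1\|^2\to0 .$$

**Theorem 1.** Under Assumption 4, if $\liminf_n\lambda_{\min}(\Sigma_n)>0$, then
$$\Sigma_n^{-1/2}\,n^{-1/2}(F-\mathbf EF)\xrightarrow{d}\mathcal N(0,I).\tag{2}$$

*Proof.* See §A.1. ∎

**Proposition 1.** In LM's setting, the hypotheses of their Theorem 1 imply Assumption 4.

*Proof.* See §A.2. ∎

### 3.2 Outline of Proof

We reveal nodes one at a time and replace each add-one cost by its local approximation. This gives a martingale with bounded increments. Each conditional variance is computed by averaging local quantities over the position of the next node. Local quantities at distant positions are nearly uncorrelated, so these averages concentrate. No de-Poissonization is needed.

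### 3.3 Related Literature

Martingale proofs based on add-one costs go back to Kesten and Lee (1996) and Penrose and Yukich (2001). Comparing the add-one cost at two scales is the approach of Lachièze-Rey, Peccati and Yang (2022) and of Shi, Balasubramanian and Polonik (2022). Theorem 1 adapts these ideas to pair-specific shocks and to neighborhoods with nearly $n$ nodes. Most of our work goes into verifying its assumption.

## 4 CLT for Network Formation

### 4.1 Undetermined Links

Consider sets of networks of the form $\sigma=\prod_e\sigma_e$, where each $\sigma_e$ is $\{0\}$, $\{1\}$ or $\{0,1\}$. Define
$$\Gamma(\sigma)_e=\big\{\mathbf 1\{v_e(A)+\zeta_e>0\}:A\in\sigma\big\}.$$
The map $\Gamma$ preserves inclusion. Its iterates, started from the set of all networks, decrease to a fixed point that we call the *envelope*. The envelope contains every product set $\tau$ with $\tau\subseteq\Gamma(\tau)$, and therefore every stable network.

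A pair is *undetermined* if its coordinate in the envelope is $\{0,1\}$. LM's non-robust links correspond to stopping after the first iteration. Write $\underline A$ and $\overline A$ for the smallest and largest networks in the envelope. They need not be stable, but under complementarities they are the least and greatest stable networks.

### 4.2 Strength of Interactions

Let $c_{ij}$ be a function of $(T_i,T_j)$ such that, for every pair $e$ adjacent to $ij$ and all types of the other nodes,
$$\sup_A\big(v_{ij}(A\cup e)-v_{ij}(A\setminus e)\big)^++\sup_A\big(v_{ij}(A\cup e)-v_{ij}(A\setminus e)\big)^-\le c_{ij}.\tag{3}$$
If the effect of $e$ has a constant sign, (3) simply bounds its size.

**Assumption 5 (Marginal Subcriticality).** There is a continuous function $h$, independent of $n$, with $0\le h(\delta)\le C_0e^{-c_0\delta}$, such that for all feasible pairs
$$c_{ij}\,\sup_{I_{ij}}\phi\le\frac{h(\delta_{ij})}{\kappa_n},\qquad\text{and}\qquad \rho\equiv2\bar f\int_{\mathbb R^d}h(\|x\|)\,dx<1 .$$

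At a fixed network, changing one adjacent link reverses the best response of $ij$ with probability at most $h(\delta_{ij})/\kappa_n$. A link has two endpoints, and the expected number of nodes per unit of scaled volume is at most $\bar f\kappa_n$. Thus $\rho$ bounds the expected number of reversals, and $\kappa_n$ cancels.

**Example 4.** In Example 1 we may take $h(\delta)=\theta_2\sup_{s\in[0,1]}\phi(\theta_1+\theta_2s-\theta_3\delta^2)$. Integrating in polar coordinates shows that Assumption 5 holds if
$$2\pi\bar f\,\theta_2\big(1+\theta_2/\sqrt{2\pi}\big)<\theta_3.\tag{4}$$
For uniform positions on the unit square, the calculation in LM's Example 9 gives the condition
$$\kappa\pi\int_{\theta_1}^{\theta_1+\theta_2}\Phi(s)\,ds<\theta_3,$$
where $\Phi$ is the normal distribution function. For any $\theta_2>0$, this fails once $\kappa$ is large.

In Example 2, Assumption 5 holds if $2\bar f\,\omega\,(|\beta_1|+|\beta_2|)\sup\phi<1$, where $\omega$ is the volume of the unit ball.

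### 4.3 Coordination

**Assumption 6 (Selection).** One of the following holds.

(a) The game has complementarities, and the observed network is always $\underline A$ or always $\overline A$.

(b) The game is a potential game, and the observed network is $A^*$.

(c) $\kappa_n/\sqrt n\to\infty$, a stable network exists almost surely, and the observed network is any measurable selection of one. The selection may depend on all types and shocks and on extraneous signals.

Case (a) includes the selection in LM's simulations. Case (c) permits global coordination, which their Assumption 8 is designed to exclude. We show that only $O(n)$ pairs are undetermined in expectation. Selection then moves $F$ by $O_p(n/\kappa_n)$, which is negligible relative to $\sqrt n$ in case (c).

### 4.4 Main Results

**Theorem 2.** Suppose Assumptions 1–3 and 5 hold. There is a constant $\kappa_0$, depending only on $d$, the norm, $\bar f$, $h$, $C_0$ and $c_0$, such that the following is true whenever $\kappa_n\ge\kappa_0$ for all $n$. Assumption 4 holds for the statistics computed on $\underline A$, on $\overline A$ and, in a potential game, on $A^*$.

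*Proof.* See Appendix B. ∎

Our CLT for network formation follows. Here $F$ and $\Sigma_n$ refer to the observed network.

**Corollary 1.** Suppose Assumptions 1–3, 5 and 6 hold and $\kappa_n\ge\kappa_0$. If $\liminf_n\lambda_{\min}(\Sigma_n)>0$, then (2) holds. If $\kappa_n\ge\log^2n$, then $\Sigma_n$ is bounded.

The variance condition is a real restriction. When $\kappa_n\to\infty$, the shocks average out, and variation must come mainly from differences between nodes. The next result verifies what is needed in a concrete model.

**Corollary 2.** In Example 1, suppose that (4) holds, that $f$ is continuous on $\mathbb R^2$, and that the network is formed by best-response dynamics from the empty network. If $\kappa_0\le\kappa_n=o(n/\log^2n)$, then the average degree, centered and divided by its standard deviation, is asymptotically standard normal.

Both thresholds in case (c) are sharp. Consider Example 2 with $d=1$, with $X_i$ and $-\zeta_{ij}$ uniform on $[0,1]$, and with $g=0$, $\beta_2=0$ and $\beta_1=\beta\in(0,1]$. Here $\rho$ can be taken arbitrarily close to $4\beta$. Let $\psi_i$ be the degree of $i$ divided by $\kappa_n$.

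**Proposition 2.** In this model, let $r_n\log n\to0$, and let a fair public coin choose between the least and greatest stable networks. Then $\liminf_n\Sigma_n>0$, but (2) fails, in each of the following cases:

(a) $\kappa_n=O(\sqrt n)$, however small $\beta$ is;

(b) $\kappa_n/\sqrt n\to\infty$ and $4\beta>1$.

The corollaries and Proposition 2 are proved in Appendix C.

### 4.5 Method of Proof

**Step 1.** The equilibrium payoff of a pair depends on its own shock through feedback. We remove the feedback by pinning that pair, which expresses its state through thresholds independent of its shock. This yields linear inequalities for the probabilities that links change when nodes are removed.

**Step 2.** Outside crowded regions, $\rho<1$ makes these inequalities contract. If $\kappa_n\ge\log^2n$, there are w.o.p. no crowded regions. Otherwise they may occur, and we show by induction over scales that influence still decays.

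**Step 3.** When no region is crowded, pinning also bounds all moments of the number of undetermined pairs at a node. Combined with Step 2, this controls the add-one cost.

## 5 Conclusion

Asymptotic normality of network moments does not require strategically sensitive links to be rare. Under the conditions of Corollary 1, a bound on the marginal effect of a link suffices, from large constant degrees to nearly linear ones.

Some questions remain. We have not computed $\kappa_0$ or estimated $\Sigma_n$. When $\kappa_n=O(\sqrt n)$, some restriction on selection is necessary, but our results do not cover general best-response dynamics with substitutes.

## Appendix A: Theorem 1

### A.1 Proof of Theorem 1

For a unit vector $a$, the scalar statistic $a'\Sigma_n^{-1/2}F$ also satisfies Assumption 4, because $\Sigma_n^{-1/2}$ is bounded. By the Cramér–Wold device we may assume that $F$ is scalar with variance $n$.

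Let $\mathcal F_j$ be generated by the types and shocks in $\{1,\dots,j\}$. The new information $(T_j,(\zeta_{ij})_{i<j})$ is independent of $(\mathcal F_{j-1},F(\mathcal N_n\setminus j))$. Hence
$$\mathbf E[F\mid\mathcal F_j]-\mathbf E[F\mid\mathcal F_{j-1}]=\mathbf E[\Xi_j\mid\mathcal F_j]-\mathbf E[\Xi_j\mid\mathcal F_{j-1}].\tag{5}$$
Let $Y_j$ be the analog of $Y_1$ for node $j$. Put $G_j=\mathbf E[Y_j\mid\mathcal F_j]$ and $D_j=G_j-\mathbf E[G_j\mid\mathcal F_{j-1}]$. Orthogonality of martingale differences and exchangeability give
$$\mathbf E\Big(F-\mathbf EF-\sum_jD_j\Big)^2\le n\,\mathbf E(\Xi_1-Y_1)^2=o(n).$$
In particular $s_j=\mathbf E[D_j^2\mid\mathcal F_{j-1}]$ satisfies $n^{-1}\sum_j\mathbf Es_j\to1$. Also $|D_j|\le2b_n=o(\sqrt n)$.

A martingale array whose increments tend to zero uniformly, and whose conditional variances sum to $1+o_p(1)$, is asymptotically standard normal (Billingsley 1995, Theorem 35.12). It therefore suffices to show that $\operatorname{Var}(s_j)\le Cb_n^4t_n^d$ for all $j$.

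For $m=1,2$ let $a_m(x)=\mathbf E[G_j^m\mid X_j=x,\mathcal F_{j-1}]$. Then
$$s_j=\int a_2f-\Big(\int a_1f\Big)^2.$$
The variable $a_m(x)$ is bounded by $b_n^m$. It is a label-invariant function of the types and shocks of the nodes $i<j$ in the ball of radius $t_n$ around $x$.

Suppose $\|x-x'\|>2t_n$, and let $N,N'$ count the nodes $i<j$ in the two balls. Given $(N,N')$, the two configurations are independent, and the law of each depends only on its own count. So $\operatorname{Cov}(a_m(x),a_m(x'))$ is the covariance of a function of $N$ and a function of $N'$, both bounded by $b_n^m$.

The sum $N+N'$ is binomial with success probability $q\le Ct_n^d$. It is within total variation distance $q$ of the Poisson law with the same mean (Barbour and Hall 1984, Theorem 1). Splitting the sum between the balls shows that $(N,N')$ is within distance $q$ of a pair of independent Poisson variables. The covariance is therefore at most $Cb_n^{2m}t_n^d$.

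The remaining pairs $(x,x')$ have mass at most $Ct_n^d$ under $f\otimes f$. Hence $\operatorname{Var}(\int a_mf)\le Cb_n^{2m}t_n^d$. Since $|\int a_1f|\le b_n$, the bound on $\operatorname{Var}(s_j)$ follows. ∎

### A.2 A Sufficient Condition

**Lemma A.1.** Let $R_n>0$ and $H_1=\{i:\delta_{1i}\le2R_n\}$. Suppose that on an event $\mathcal G_n$ of overwhelming probability:

- $\psi_i(\mathcal N_n)=\psi_i(\mathcal N_n\setminus1)$ whenever $\delta_{1i}>R_n$;
- $\psi_i(\mathcal N_n)=\psi_i(H_1)$ and, for $i\neq 1$, $\psi_i(\mathcal N_n\setminus1)=\psi_i(H_1\setminus1)$ whenever $\delta_{1i}\le R_n$.

Suppose that $\|\Xi_1\|_p$ grows at most polynomially for some $p>2$, and put $m_n=\|\Xi_1\mathbf 1_{\mathcal G_n}\|_p$. Then Assumption 4 holds in either of two cases:

(a) $m_n=O(1)$ and $R_nr_n\to0$;

(b) $m_n\le n^{o(1)}$ and $R_nr_n=O(n^{-c})$ for some $c>0$.

*Proof.* Take $t_n=2R_nr_n$ and $b_n=(t_n^d+n^{-1})^{-1/8}$. On $\mathcal G_n$, the add-one cost $\Xi_1$ equals the $t_n$-local vector
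$$Y=\psi_1(H_1)+\sum_{i\ne1:\,\delta_{1i}\le R_n}\big(\psi_i(H_1)-\psi_i(H_1\setminus1)\big).$$
Set $Y_1=Y\mathbf 1\{\|Y\|\le b_n\}$. Then
$$\mathbf E\|\Xi_1-Y_1\|^2\le m_n^pb_n^{2-p}+(\|\Xi_1\|_p+b_n)^2\,\mathbf P(\mathcal G_n^c)^{1-2/p}\to0.\qquad∎$$

*Proof of Proposition 1.* Here $\kappa_n$ is constant. LM's Assumptions 5 and 6(a) give two facts for the populations $\mathcal N_n$ and $\mathcal N_n\setminus1$, uniformly in large $n$. First, $\psi_i$ is unchanged by removing nodes at scaled distance beyond a random radius, which exceeds $w$ with probability at most $Ce^{-cw^\eta}$ for some $\eta\in(0,1]$. Second, for some $p>2$, the $p$th moment of $\psi_i$ is bounded conditionally on $T_i$ and any one other type.

Take $R_n=(\log n)^{2/\eta}$. Let $\mathcal G_n$ be the event that all these radii are at most $R_n$ and that at most $R_n^{d+1}$ nodes satisfy $\delta_{1i}\le R_n$. It holds w.o.p., and it implies the identities in Lemma A.1.

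The moment bound gives $\|\Xi_1\|_p\le Cn$. On $\mathcal G_n$ only nodes with $\delta_{1i}\le R_n$ contribute to $\Xi_1$, and their expected number is $O(R_n^d)$. Hölder's inequality gives $m_n^p\le CR_n^{(d+1)(p-1)}R_n^d$. Case (b) applies. ∎

## Appendix B: Theorem 2

Write $\kappa=\kappa_n$. Adding a small multiple of $e^{-c_0\delta}$ to $h$ keeps $\rho<1$. After doing so, there is a constant $C_1$ such that
$$\alpha_{ij}\equiv h(\delta_{ij})/\kappa\qquad\text{and}\qquad w_{ij}\equiv C_0e^{-c_0\delta_{ij}}\qquad\text{satisfy}\qquad w_{ij}\le C_1\kappa\,\alpha_{ij}.$$
All distances below are between scaled positions $x_i=X_i/r_n$.

Partition $\mathbb R^d$ into cubic cells of side $\eta$, identified with their centers. Let $N_z$ be the number of nodes of $\mathcal N_n$ in cell $z$. Its mean is at most $\mu=\bar f\eta^d\kappa$. Call $z$ *crowded* if $N_z>(1+\eta)\mu$.

Fix $\rho<\rho'<\bar\rho<1$. We choose $\eta>0$ and $\gamma\in(0,c_0/2)$ so small that cells have diameter at most one and, for every $i$,
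$$\sum_{j\text{ in uncrowded cells}}\alpha_{ij}(1+e^{\gamma\delta_{ij}})\le\rho'.\tag{6}$$
To see that this is possible, bound the sum by $(1+\eta)\bar f\int\sup_{y'}h(\|y'\|)(1+e^{\gamma\|y'\|})\,dy$, where $y'$ ranges within one cell diameter of $y$. By dominated convergence, this bound tends to $\rho$ as $\eta,\gamma\to0$.

### B.1 Comparison Inequalities

In this subsection we condition on all types. Fix $B\subseteq H\subseteq\mathcal N_n$, and call a pair in $H$ a *source* if it has an endpoint in $B$. We treat sources in one of three ways:

- *present*: they are ordinary pairs;
- *absent*: they are held at 0, which by Assumption 1 gives the model on $H\setminus B$;
- *open* (for envelopes only): source $e$ is held at $\{0,1\}$ if $M_e=1$, and at $\{0\}$ otherwise.

A *pinning* holds some non-source pairs at values that do not depend on the shocks. For envelopes, the values are nonempty subsets of $\{0,1\}$, and they replace the corresponding coordinates of $\Gamma$. For potential maximizers, the values lie in $[0,1]$, and we extend $Q$ and each $v_e$ multilinearly. The free coordinates remain binary, and the maximizer remains almost surely unique.

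We make three comparisons, each with the same pinning on both sides:

1. the present envelope against the open envelope;
2. the absent envelope against the open envelope;
3. the present maximizer against the absent maximizer.

By monotonicity, the open envelope contains the other two. For a given comparison, let $y_e$ be the supremum over pinnings of the probability that the two solutions differ at $e$, with $y_e=0$ for infeasible pairs. For $i\in H\setminus B$, put $u_i=\sum_jy_{ij}$.

**Lemma B.1.** In each comparison:

(a) $y_{ij}\le w_{ij}$ for sources, and $y_{ij}\le\alpha_{ij}(u_i+u_j)$ for other pairs;

(b) if $i\in J\subseteq H\setminus B$, then $u_i\le|J|\sum_{a\in J,\;b\in H\setminus J}y_{ab}$.

*Proof.* (a) A source with $M_e=0$ almost surely equals 0 in every solution, which gives the first bound. Now fix a pinning and a feasible, unpinned, non-source pair $e=ij$.

*Envelopes.* Let $\sigma$ be an envelope, and let $\tau\supseteq\sigma$ be the envelope with $e$ also pinned at $\{0,1\}$. Then $\tau$ does not depend on $\zeta_e$. We claim that
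$$\sigma_e=\Gamma(\tau)_e,\qquad\text{and}\qquad\sigma=\tau\ \text{ if }e\text{ is undetermined in }\sigma,\tag{7}$$
where $\Gamma$ is the map without the extra pin. If $\Gamma(\tau)_e=\{0,1\}$, then $\tau$ is a fixed point of $\Gamma$, so $\tau=\sigma$. Otherwise $\Gamma(\tau)_e$ is a singleton containing $\Gamma(\sigma)_e=\sigma_e$. This proves (7).

Let $\tau\subseteq\tau'$ be these sets for the two sides of the comparison. By (7), the solutions differ at $e$ only if
$$-\zeta_e\in\big[\min_{\tau'}v_e,\ \min_\tau v_e\big)\ \cup\ \big[\max_\tau v_e,\ \max_{\tau'}v_e\big).$$
Take a maximizer and a minimizer of $v_e$ over $\tau'$, and move both into $\tau$ by resetting coordinates one at a time. A coordinate is reset to the same value in both. By (3), the fall in the first payoff plus the rise in the second is at most $c_e$ for each coordinate adjacent to $e$. Other coordinates have no effect.

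The two intervals thus have total length at most $c_e\,\#\{e'\text{ adjacent to }e:\tau_{e'}\ne\tau'_{e'}\}$, and they lie in $I_e$. We integrate first over $\zeta_e$ and then over the other shocks. Since $\tau$ and $\tau'$ share a pinning, the probability of a difference is at most $\alpha_e\sum_{e'\text{ adjacent to }e}y_{e'}\le\alpha_{ij}(u_i+u_j)$.

*Maximizers.* Let $A^s$ be the maximizer with $e$ also pinned at $s\in[0,1]$. Let $V(s)$ be the maximal value, omitting the term $s\zeta_e$. The function $V$ is the maximum of finitely many affine functions, and its slope is $v_e(A^s)$ for almost every $s$. Hence, almost surely, the maximizer without the extra pin satisfies
$$A_e=\mathbf 1\{\zeta_e+V(1)-V(0)>0\}=\mathbf 1\Big\{\zeta_e+\int_0^1v_e(A^s)\,ds>0\Big\}.$$
The integral lies in $I_e$ and does not depend on $\zeta_e$. Its values on the two sides of the comparison differ by at most
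$$c_e\int_0^1\#\{e'\text{ adjacent to }e:A^s_{e'}\ne A'^s_{e'}\}\,ds.$$
Integrating over the shocks gives the same bound as before.

(b) Call a pair *crossing* if exactly one endpoint is in $J$. We show that solutions which agree on all crossing pairs also agree inside $J$.

For envelopes $\sigma\subseteq\sigma'$, let $\tau$ equal $\sigma'$ inside $J$ and $\sigma$ elsewhere. Let $\Gamma$ be the map defining $\sigma$. Inside $J$ we have $\Gamma(\tau)_e=\sigma'_e$, because $\tau$ and $\sigma'$ agree on all pairs touching $J$. Elsewhere $\tau_e=\Gamma(\sigma)_e\subseteq\Gamma(\tau)_e$. So $\tau\subseteq\Gamma(\tau)$, whence $\tau\subseteq\sigma$, as required.

For maximizers, the increments of the objective in the inside coordinates depend only on inside and crossing pairs. Both solutions therefore solve the same inside problem, and they agree by uniqueness.

Hence $y_e$ is at most the sum of $y$ over crossing pairs for each of the $|J|-1$ inside pairs at $i$. The crossing pairs at $i$ contribute at most one further copy of that sum. ∎

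**Lemma B.2.** Suppose that no cell is crowded and $|B|\le1$. For $i\notin B$, let $\Delta_i$ be the number of undetermined non-source pairs at $i$ in the open envelope without pins. For each $p\ge2$ there is $C_p$ such that $\|\Delta_i\|_p\le C_p$.

*Proof.* Pin a set $\mathcal C$ of non-source pairs at $\{0,1\}$. Let $\Delta_i^{\mathcal C}$ count the undetermined non-source pairs at $i$ outside $\mathcal C$. Let $m_k$ be the maximum of $\|\Delta_i^{\mathcal C}\|_p$ over $i\notin B$ and $|\mathcal C|\le k$.

If a pair $e=ij$ is counted in $\Delta_i^{\mathcal C}$, then (7) gives $\Delta_i^{\mathcal C}=\Delta_i^{\mathcal C\cup e}+1$. Given all shocks except $\zeta_e$, (3) and (7) bound the probability that $e$ is counted by $\alpha_e(\Delta_i^{\mathcal C\cup e}+\Delta_j^{\mathcal C\cup e}+k+2)$. The term $k+2$ accounts for adjacent pins and sources. Therefore
$$\mathbf E(\Delta_i^{\mathcal C})^p\le\sum_{e=ij}\alpha_e\,\mathbf E\Big[\big(\Delta_i^{\mathcal C\cup e}+\Delta_j^{\mathcal C\cup e}+k+2\big)\big(\Delta_i^{\mathcal C\cup e}+1\big)^{p-1}\Big],$$
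where the sum is over feasible non-source pairs at $i$ outside $\mathcal C$.

By (6), $2\sum_j\alpha_{ij}\le\bar\rho$. Hölder's inequality now gives $m_k\le\bar\rho^{1/p}(m_{k+1}+k+1)$. Since $m_k\le n$ for all $k$, iteration yields $m_0\le\sum_{k\ge1}k\,\bar\rho^{k/p}$. ∎

### B.2 Spatial Decay

Set $u_j=C_1\kappa$ for $j\in B$. Then $y_{ij}\le\alpha_{ij}(u_i+u_j)$ holds for sources as well. We repeatedly use the following implication, valid for $S\subseteq H$, $\theta<1$ and $s>0$, where an empty maximum is zero:
$$u_i\le\theta\max_{l\in H}u_le^{-s\delta_{il}}\ \ \text{for all }i\notin S\quad\Longrightarrow\quad u_i\le\max_{l\in S}u_le^{-s\delta_{il}}\ \ \text{for all }i.\tag{8}$$
Indeed, if $\max_{l\in H}u_le^{-s\delta_{il}}$ were positive and attained outside $S$, the premise and the triangle inequality would produce a larger value.

Call $i$ *calm* if $\sum_j\alpha_{ij}(1+e^{\gamma\delta_{ij}})\le\bar\rho$. A calm node $i\notin B$ satisfies
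$$u_i\le\sum_j\alpha_{ij}(u_i+u_j)\le\bar\rho\,\max_lu_le^{-\gamma\delta_{il}}.\tag{9}$$

**Lemma B.3.** If no cell is crowded, then $u_i\le C_1\kappa\,e^{-\gamma\operatorname{dist}(i,B)}$. If in addition $B=\{1\}$, then $u_i\le Ce^{-\gamma\delta_{1i}}$ for $i\ne1$.

*Proof.* All nodes are calm by (6), so (8) and (9) give the first bound. For the second, Lemma B.1(a) gives
$$u_i\le w_{i1}+\sum_{j\ne1}\alpha_{ij}(u_i+u_j).\tag{10}$$
Hence $m=\max_{i\ne1}u_ie^{\gamma\delta_{1i}}$ satisfies $m\le C_0+\bar\rho m$. ∎

To handle crowded cells, define scales $L_0=\kappa$ and $L_{k+1}=L_k^2$. A cell $z$ *reaches* a cell $x$ at level $k$ if $z$ is crowded and $\|x-z\|\le N_z+2L_k$. A cell is *0-bad* if some cell reaches it at level 0. A cell $x$ is *$(k+1)$-bad* if at least one of the following holds:

(i) some $z$ with $N_z\ge L_{k+1}/100$ reaches $x$ at level $k+1$;

(ii) each of the annuli $\{y:(2t-1)L_{k+1}/6\le\|y-x\|\le2tL_{k+1}/6\}$, $t=1,2,3$, contains the center of a $k$-bad cell.

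Let $S_k$ be the set of nodes of $H$ that lie in a $k$-bad cell or within distance $2L_k$ of $B$. The next two lemmas determine $\kappa_0$.

**Lemma B.4.** If $\kappa$ is large enough, then $u_i\le\max_{l\in S_k}u_le^{-\delta_{il}/L_k}$ for all $k$ and $i$.

*Proof.* Let $i\notin S_0$ lie in cell $x$. Every crowded cell $z$ satisfies $\|x-z\|>N_z+2\kappa$. Crowded cells thus contribute at most
$$C\sum_{z:\,\|z-x\|>2\kappa}\|z-x\|\,e^{-c_0\|z-x\|/2}$$
to the sum defining calmness. For large $\kappa$ this is below $\bar\rho-\rho'$, so $i$ is calm. Taking also $\kappa\ge1/\gamma$, we obtain the case $k=0$ from (8) and (9).

Assume the claim for $k$, and write $L=L_k$ and $L'=L^2$. Let $i\notin S_{k+1}$ lie in cell $x$, and put $m=\max_lu_le^{-\delta_{il}/L'}$. By (8), it suffices to show that $u_i\le m/2$.

Since (ii) fails, one annulus contains no $k$-bad center. Let $R$ be its middle radius, and set $J=\{a\in H:\|x_a-x\|\le R\}$. This set contains $i$ and is disjoint from $B$. The annulus has half-width $L'/12$, and $\operatorname{dist}(i,B)>2L'$. So for large $\kappa$, every $l\in S_k$ satisfies $\big|\,\|x_l-x\|-R\,\big|\ge L'/15$.

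Consider $a\in J$ and $b\in H\setminus J$. If $\delta_{ab}\le L'/30$, both nodes are at distance at least $L'/30$ from $S_k$. The induction hypothesis gives
$$u_a\le m\max_{l\in S_k}e^{\delta_{il}/L'-\delta_{al}/L}\le m\,e^2\max_{l\in S_k}e^{-\delta_{al}/(2L)}\le m\,e^2e^{-L/60},$$
and the same bound holds for $u_b$. If $\delta_{ab}>L'/30$, we use $u_a+u_b\le2m\,e^{1+\delta_{ab}/L'}$. Since $\alpha_{ab}\le Ce^{-c_0\delta_{ab}}$, in both cases
$$y_{ab}\le Cm\,e^{-L/60}e^{-c_0\delta_{ab}/2}.$$

Since (i) fails, every cell has $N_z\le L'+\|z-x\|$. Hence $|J|\le C(L')^{d+1}$, and $\sum_be^{-c_0\delta_{ab}/2}\le CL'$ for each $a\in J$. Lemma B.1(b) gives $u_i\le CL^{4d+6}e^{-L/60}m$. As $L\ge\kappa$, this is at most $m/2$ for large $\kappa$, uniformly in $k$. ∎

**Lemma B.5.** If $\kappa$ is large enough, then for every $k$, each cell is $k$-bad with probability at most $2L_k^{-(3/2)^k}$.

*Proof.* Being $k$-bad is an increasing event in the counts, and a Poisson$(n)$ variable is at least $n$ with probability at least $1/2$. The probability is therefore at most $2P_k$, where $P_k$ is the corresponding probability for i.i.d. Poisson$(\mu)$ counts. We work with those counts.

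A cell with count $N$ reaches at most $C(N+2L_k)^d$ cells at level $k$. Poisson tail bounds then give $P_0\le Ce^{-c\kappa}$. Since $L_{k+1}\ge\kappa^2$, they also bound the probability of (i) by $Ce^{-cL_{k+1}}$ for large $\kappa$.

If $\|y-x\|\le L_{k+1}$, any cell that reaches $y$ at level $k$ reaches $x$ at level $k+1$. By induction, emptying cells that do not reach $y$ at level $k$ does not affect whether $y$ is $k$-bad.

Suppose that (i) fails at $x$ and that $y$ is a $k$-bad cell in one of the annuli. All cells reaching $y$ at level $k$ lie within $L_{k+1}/100+2L_k\le L_{k+1}/20$ of $y$. So $y$ remains $k$-bad when all cells farther than $L_{k+1}/20$ from it are emptied. This last event has probability at most $P_k$. For cells in different annuli these events involve disjoint sets of counts and are independent. Thus
$$P_{k+1}\le Ce^{-cL_{k+1}}+(CL_k^{2d}P_k)^3.$$

Let $a_k=6d+1+(3/2)^k$. For large $\kappa$ we have $P_0\le L_0^{-a_0}$. If $P_k\le L_k^{-a_k}$, the second term above is at most $C^3L_k^{-1}L_{k+1}^{-a_{k+1}}$. Moreover $a_{k+1}\le6d+1+\log L_{k+1}$. So for large $\kappa$ each term is at most $L_{k+1}^{-a_{k+1}}/2$, uniformly in $k$. By induction, $P_k\le L_k^{-a_k}$ for all $k$. ∎

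### B.3 Proof of Theorem 2

We argue separately along the *high* subsequence, where $\kappa\ge\log^2n$, and the *low* subsequence, where $\kappa<\log^2n$.

**Decay.** We find $\ell_n$ with $\ell_n/\log n\to\infty$ and the following property. On an event of overwhelming probability determined by positions, $u_i$ is smaller than any power of $1/n$, uniformly over $H$, $B$ and $i$ with $\operatorname{dist}(i,B)>\ell_n$. Note that only $O(n)$ cells meet the scaled support of $f$.

In the high case, Chernoff's bound shows that w.o.p. no cell is crowded. By Lemma B.3 we may take $\ell_n=(r_n^{-1}\log n)^{1/2}$. Assumption 2 gives $\ell_n/\log n\to\infty$ and $\ell_nr_n\to0$.

In the low case, let $k$ be the first index with $\log L_k\ge(\log n)^{3/4}$. Then $\log L_k\le2(\log n)^{3/4}$, and $(3/2)^k\ge2^{k/2}=(\log L_k/\log\kappa)^{1/2}$. Hence
$$(3/2)^k\log L_k\ge(\log n)^{9/8}(2\log\log n)^{-1/2}.$$
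By Lemma B.5, w.o.p. no node lies in a $k$-bad cell. Since $u_l\le Cn$ for all $l$, Lemma B.4 lets us take $\ell_n=L_k\log^2n=n^{o(1)}$.

**Locality.** By Assumption 2 and Chernoff's bound, w.o.p. all links of $M$ have length at most $\ell_n$, and all degrees in $M$ are at most $D\kappa$, where $D=C(1+\kappa^{-1}\log^2n)$. The three networks in the theorem are contained in $M$.

Let $B\subseteq H$ be determined by positions. We use comparisons 1 and 2 for $\underline A$ and $\overline A$, and comparison 3 for $A^*$. They show that w.o.p. every node farther than $\ell_n$ from $B$ has the same links on $H$ as on $H\setminus B$. Consequently $\psi_i(H)=\psi_i(H\setminus B)$ whenever $\operatorname{dist}(i,B)>R_n\equiv(K+1)\ell_n$.

Apply this with $(H,H\setminus B)$ equal to $(\mathcal N_n,\mathcal N_n\setminus1)$, $(\mathcal N_n,H_1)$ and $(\mathcal N_n\setminus1,H_1\setminus1)$. We obtain the identities in Lemma A.1. Let $\mathcal G_n$ be the intersection of the events used so far with the event that at most $C(\kappa\ell_n^d+\log^2n)$ nodes lie within $\ell_n$ of node 1. It holds w.o.p.

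**Moments.** By Assumption 3, $\|\Xi_1\|$ is bounded by a polynomial in $n$. For $i\ne1$, let $W_i$ count the pairs at $i$ whose state changes when node 1 is removed. Changing these pairs one at a time within $M$ gives, on $\mathcal G_n$,
$$\|\Xi_1\|\le CD^\nu\Big(1+\kappa^{-1}\sum_{i\ne1}W_i\Big).\tag{11}$$

In the low case, on $\mathcal G_n$ we have $W_i\le D\kappa$, and $W_i=0$ unless $\delta_{1i}\le\ell_n$. So (11) is at most $n^{o(1)}$, and Lemma A.1(b) applies.

In the high case, $D$ is bounded. Condition on types with no crowded cell, and take $B=\{1\}$. Lemma B.3 gives $\mathbf EW_i\le Ce^{-\gamma\delta_{1i}}$. The networks with and without node 1 both lie in the open envelope, so $W_i\le\Delta_i+1$. By the Cauchy–Schwarz inequality and Lemma B.2,
$$\mathbf EW_i^3\le(\mathbf EW_i)^{1/2}(\mathbf EW_i^5)^{1/2}\le Ce^{-\gamma\delta_{1i}/2}.$$
Without crowded cells, $\sum_ie^{-\gamma\delta_{1i}/6}\le C\kappa$. Minkowski's inequality in (11) now gives $\|\Xi_1\mathbf 1_{\mathcal G_n}\|_3\le C$, and Lemma A.1(a) applies. ∎

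## Appendix C: Remaining Proofs

*Proof of Corollary 1.* In cases (a) and (b), the convergence (2) follows from Theorems 1 and 2. By (5), $\operatorname{tr}\Sigma_n\le\mathbf E\|\Xi_1\|^2$, which §B.3 shows to be bounded when $\kappa_n\ge\log^2n$.

In case (c), let $\underline F$ be the sum of the statistics on $\underline A$. A stable network differs from $\underline A$ only on undetermined pairs. So w.o.p. $\|F-\underline F\|\le C\kappa_n^{-1}\sum_i\Delta_i$, where $B=\emptyset$. Lemma B.2 and the polynomial bound on the statistics give
$$\|F-\underline F\|_2\le Cn/\kappa_n+o(1)=o(\sqrt n).$$
As above, $n^{-1}\operatorname{Var}(\underline F)$ is bounded, so it differs from $\Sigma_n$ by $o(1)$. Both conclusions thus pass from $\underline F$ to $F$. ∎

*Proof of Corollary 2.* The network is $\underline A$, and we take $F=2|\underline A|/\kappa_n$. The expected number of pairs with $\delta_{ij}\le1$ is at least $cn\kappa_n$. To see this, partition the support of $f$ into $O(r_n^{-2})$ sets of diameter at most $r_n$ and apply the Cauchy–Schwarz inequality. For each such pair, the shock forces the link to be present with probability at least $c$, and forces it to be absent with probability at least $c$.

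Consider first the low subsequence. Given types, $F$ is nondecreasing in each shock. Moving a shock from the second range to the first raises $F$ by at least $2/\kappa_n$. The variance of a function of independent variables is at least the sum of the variances of its conditional means given each variable. Hence $\operatorname{Var}F\ge cn/\kappa_n$. The bound $n^{o(1)}$ in §B.3 survives multiplication by $\sqrt{\kappa_n}$, so Theorem 1 applies to $\sqrt{\kappa_n}\,F$.

On the high subsequence, the same variance inequality gives $\Sigma_n\ge\operatorname{Var}(\mathbf E[\Xi_1\mid X_1])$. By complementarity, adding node 1 destroys no link, so $\mathbf E\Xi_1\ge c_1$ for some $c_1>0$.

Without crowded cells, summing (10) over $i$ yields $\sum_{i\ne1}u_i\le(1-\bar\rho)^{-1}\sum_{i\ne1}w_{i1}$. By uniform continuity of $f$, we have, uniformly in $X_1$,
$$\kappa_n^{-1}\,\mathbf E\Big[\sum_{i\ne1}w_{i1}\Bigm|X_1\Big]\le C_0\int e^{-c_0\|y\|}f(X_1+r_ny)\,dy\le Cf(X_1)+o(1).$$
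Hence $\mathbf E[\Xi_1\mid f(X_1)<\epsilon]\le C\epsilon+o(1)$, which is eventually below $c_1/2$ for small $\epsilon$. The conditioning event has positive probability, because $f$ is continuous with bounded support. So $\liminf_n\Sigma_n>0$, and Corollary 1 applies. ∎

*Proof of Proposition 2.* The empty network is stable, so $F=0$ with probability at least $1/2$. This rules out (2). Conditioning on the coin gives $\operatorname{Var}F\ge(\mathbf E|\overline A|/\kappa_n)^2$. It remains to show that $\mathbf E|\overline A|\ge c\kappa_n\sqrt n$. By complementarity, $\overline A$ contains every network in which all links have positive surplus.

(a) Call a feasible pair *cheap* if $-\zeta_{ij}<\beta/\kappa_n$. Two adjacent cheap pairs give each other positive surplus, so both belong to $\overline A$. Given $X_i$, the pairs at $i$ are independently cheap, each with probability at least $r_n\beta/\kappa_n=\beta/n$. So each node has two cheap pairs with probability at least $c$. Hence $\mathbf E|\overline A|\ge cn$, which suffices when $\kappa_n=O(\sqrt n)$.

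(b) Choose $\theta\in(0,\pi)$ with $2\beta(1+\theta^{-1}\sin\theta)>1$. Let $x_0=1/(2r_n)$ and $U=\{x:|x-x_0|\le\pi/(2\theta)\}$. Put $q(x)=\cos(\theta(x-x_0))$ on $U$ and $q(x)=0$ elsewhere. Let $A^\circ$ consist of the feasible pairs with $-\zeta_{ij}<(q(x_i)+q(x_j))/2$.

For large $n$, given $x_i=x\in U$, the degree of $i$ in $A^\circ$ is binomial with mean $(1-1/n)\kappa_nG(x)$, where
$$G(x)=\frac12\int_{x-1}^{x+1}\big(q(x)+q(y)\big)\,dy\ \ge\ q(x)\big(1+\theta^{-1}\sin\theta\big).$$
The inequality holds because $q(y)\ge\cos(\theta(y-x_0))$ on the range of integration. Also $G>0$ at the endpoints of $U$. By compactness, $\beta G-q/2$ is bounded below on $U$ by a positive constant.

Chernoff's bound now shows that w.o.p. every node in $U$ satisfies $\beta(\deg_i-1)/\kappa_n\ge q(x_i)/2$. The same inequality is trivial for non-isolated nodes outside $U$. Adding it over the two endpoints shows that every link of $A^\circ$ has positive surplus. So $A^\circ\subseteq\overline A$ w.o.p. Since $\mathbf E|A^\circ|\ge c\kappa_n^2$ and $\kappa_n/\sqrt n\to\infty$, the claim follows. ∎
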